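\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Jelenkovi\'c--Skiani Approximation\\
for Retransmissions of Bounded Documents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A document of random size, conditioned to be at most $b$, is sent over an
unreliable channel and restarted after every failure. Suppose that the
unconditioned size and the channel availability period have continuous
distributions with unbounded support, and that the tail of the first is a
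regularly varying function, of positive index, of the tail of the second.
Jelenkovi\'c and Skiani showed that the probability of needing more than $n$
attempts is then asymptotically a power law times an incomplete Gamma function.
The approximation is uniform in the power law region and, under a smoothness
condition on the slowly varying factor, uniform in all large $n$ and $b$. We give
a short proof of both statements under the original assumptions. Conditioning on
the longest availability period gives an exact formula in which the geometric
decay is a separate factor. Each statement then follows from one application of
dominated convergence. The same formula yields their uniform logarithmic
asymptotics.
\end{abstract}

\section{Introduction}

Many computing and communication systems respond to a failure by repeating the
interrupted task from its start. Fiorini, Sheahan and Lipsky \cite{FSL} and
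Sheahan et al.\ \cite{SLFA} observed that this can produce power law delays from
light-tailed inputs. The effect was studied in greater generality by Asmussen et
al.\ \cite{AFLRS} and by Jelenkovi\'c and Tan \cite{JT07,JT13}. It is governed by
the relation between the tails of the document size $L$ and of the period $A$ for
which the channel stays available. The relation considered here is
\begin{equation}\label{eq:hyp}
\Pr[L>x]=\frac{\Pr[A>x]^{\alpha}}{\ell(\Pr[A>x]^{-1})},\qquad x\ge 0,
\end{equation}
where $\alpha>0$, $\ell$ is slowly varying, and both distributions are continuous
with unbounded support. In this case the probability of needing more than $n$
attempts is asymptotic to $\Gamma(\alpha+1)/(n^\alpha\ell(n))$; see Theorem~2.1
in \cite{JT13}.

When the size is conditioned not to exceed $b$, the number of attempts $N_b$
follows the power law only up to a point, after which its tail decays
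geometrically. Tan and Shroff \cite{TS} treated parts of these two regions.
Jelenkovi\'c and Skiani \cite{JS} found one formula for both regions and for the
transition between them:
\begin{equation}\label{eq:main}
\Pr[N_b>n]\sim\frac{\alpha}{n^\alpha\,\ell(n\wedge\Pr[A>b]^{-1})}
\int_{-n\log\Pr[A\le b]}^{\infty}e^{-z}z^{\alpha-1}\,dz .
\end{equation}
Under \eqref{eq:hyp}, it holds as $n\to\infty$ with $n\Pr[A>b]$ bounded (their
Theorem~3). It holds as $n,b\to\infty$ in any manner (their Theorems~3 and~4
together) if, in addition,
\begin{equation}\label{eq:smooth}
\ell\text{ is eventually differentiable and }\
\frac{x\ell'(x)}{\ell(x)}\to0\ \text{ as }x\to\infty .
\end{equation}

The only earlier proof of \eqref{eq:main} known to us is the one in \cite{JS}. It
follows the method of \cite{JT07,JT13} and conditions on the document size. In
the power law region, it smooths and inverts the function $x^\alpha\ell(x)$ and
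proves upper and lower bounds separately, each in two cases. The upper bound is a
sum of four terms, one of which is a series over geometric blocks. In the
remaining region, it distinguishes whether $n\Pr[A>b]$ exceeds $\log n$, uses a
second block decomposition, and again needs a separate lower bound. That part is
written out for $\alpha\ge1$.

We condition on the channel instead, namely on the longest of the first $n$
availability periods. This extracts the geometric factor $\Pr[A\le b]^n$ exactly,
before anything is approximated. What is left is an increment of a monotone
function, integrated against the fixed weight $e^{-z}$. Any polynomial bound on
the rescaled increment is therefore enough to pass to the limit. There is no
smoothing, inversion or splitting of the integral, upper and lower bounds come
together, and all $\alpha>0$ are treated at once. From the theory of regular
variation we use only the definition.

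The theorems below are those of \cite{JS}; our contribution is their proof, and
its individual tools are classical. Transforming a sample maximum into an
exponential variable is standard for order statistics. Rescaling a Laplace
integral and dominating the integrand is the usual way to prove the Abelian half
of Karamata's Tauberian theorem (for which see Section~1.7 of \cite{BGT}). That
theorem was applied to restarts of unbounded jobs in \cite{AFLRS}. Our polynomial
bound is a crude form of Potter's bound \cite{BGT}, and the iteration that gives
it also appears in \cite{JT13,JS}.

Subsection~\ref{s:model} fixes the model. Section~\ref{s:results} derives the
exact formula and contains the whole proof of \eqref{eq:main}.
Section~\ref{s:examples} gives two examples, the second of which shows that
\eqref{eq:smooth} cannot simply be omitted. The logarithmic asymptotics, which is
not needed for \eqref{eq:main}, is proved in Section~\ref{s:proofs}.

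\subsection{Description of the Channel}\label{s:model}

Let $L$ and $A$ be nonnegative random variables with continuous distribution
functions $F$ and $G$, whose tails $\bar F=1-F$ and $\bar G=1-G$ are positive
everywhere. We consider only $b$ with $F(b)>0$ and $G(b)>0$. The document size
$L_b$ has the law of $L$ given $L\le b$. The successive availability periods
$A_1,A_2,\dots$ are independent copies of $A$, independent of $L_b$. An attempt
succeeds when its period is longer than the document.

\begin{definition}
The number of attempts needed to deliver the document is
$N_b=\inf\{n\ge1:A_n>L_b\}$.
\end{definition}

A positive function $\ell$ is slowly varying if $\ell(\lambda x)/\ell(x)\to1$ as
$x\to\infty$ for every $\lambda>0$. We write $f\sim g$ for $f/g\to1$,
$x\wedge y=\min(x,y)$, $x^+=\max(x,0)$ and, as in \cite{JS},
$\Gamma(x,\alpha)=\int_x^\infty e^{-z}z^{\alpha-1}dz$. Throughout,
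\[
t=-\log G(b),\qquad u=nt .
\]
Thus $e^{-u}=G(b)^n$. As $b\to\infty$, we have $t\sim\bar G(b)\to0$ and
$F(b)\to1$.

\section{Main Results}\label{s:results}

Assume \eqref{eq:hyp} from now on, and define
\[
\phi(v)=\frac{v^\alpha}{\ell(1/v)}\quad(0<v\le1),\qquad
h(y)=\phi(1-e^{-y})\quad(y>0).
\]
Then \eqref{eq:hyp} reads $\bar F(x)=\phi(\bar G(x))$. Both tails are
nonincreasing and $\bar G$ takes every value in $(0,1]$, so $\phi$ and $h$ are
nondecreasing with values in $(0,1]$. Moreover, $\bar F(x)=h(-\log G(x))$
whenever $G(x)>0$; in particular, $\bar F(b)=h(t)$. We begin with the exact
formula.

\begin{proposition}\label{prop:id}
For every $n\ge1$,
\begin{equation}\label{eq:id}
F(b)\,\Pr[N_b>n]=e^{-u}\int_0^\infty e^{-z}\,\bigl[h(t+z/n)-h(t)\bigr]\,dz .
\end{equation}
\end{proposition}

\begin{proof}
Let $M=\max(A_1,\dots,A_n)$, so that $N_b>n$ exactly when $M\le L_b$. Since $M$
has the continuous distribution function $G^n$, the variable $Z=-n\log G(M)$ is
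exponential with mean one. Conditioning on $M$ gives
\[
F(b)\,\Pr[N_b>n]=\E\bigl(\bar F(M)-\bar F(b)\bigr)^+
=\E\bigl(h(Z/n)-h(t)\bigr)^+
=\int_u^\infty e^{-z}\,\bigl[h(z/n)-h(t)\bigr]\,dz .
\]
Now replace $z$ by $u+z$.
\end{proof}

To take limits in \eqref{eq:id}, we need two properties of $h$.

\begin{lemma}\label{lem:h}
\textup{(a)} If $y,w>0$, $y\to0$ and $w/y\to\lambda\in[0,\infty)$, then
$h(w)/\phi(y)\to\lambda^\alpha$.

\noindent\textup{(b)} There is an integer $m>\alpha$ such that
$h(\lambda y)\le\lambda^m h(y)$ for all $y>0$ and $\lambda\ge2$.
\end{lemma}

\begin{proof}
(a) By slow variation, $\phi(\mu y)/\phi(y)\to\mu^\alpha$ for each fixed $\mu>0$.
Since $(1-e^{-w})/y\to\lambda$, eventually $h(w)\le\phi(\mu y)$ if $\mu>\lambda$,
and $h(w)\ge\phi(\mu y)$ if $0<\mu<\lambda$. Let $\mu\to\lambda$.

(b) The ratio $h(2y)/h(y)$ tends to $2^\alpha$ as $y\to0$, by (a), and is at most
$1/h(\delta)$ for $y\ge\delta>0$. Hence it is bounded on $(0,\infty)$ by $2^k$
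for some integer $k>\alpha$. Apply this bound
$\lceil\log_2\lambda\rceil\le2\log_2\lambda$ times and take $m=2k$.
\end{proof}

A first consequence is the uniform approximation on the logarithmic scale. This
is Theorem~2 of \cite{JS}, whose statement has $1/\ell$ in place of our $\ell$.

\begin{theorem}\label{thm:log}
Assume \eqref{eq:hyp}. For every $\epsilon>0$ there are $n_0,b_0$ such that
\[
\left|\frac{-\log\Pr[N_b>n]}{\alpha\log n-n\log G(b)}-1\right|\le\epsilon
\qquad\text{whenever } n\ge n_0\text{ and } b\ge b_0 .
\]
\end{theorem}

The proof is given in Section~\ref{s:proofs}.

\subsection{Exact Asymptotics}

The next two results are Theorems~3 and~4 of \cite{JS}. If either were false, its
ratio would stay away from $1$ along some sequence of admissible pairs $(n,b)$
with $n\to\infty$ (and, for the second, $b\to\infty$). It is therefore enough to
show that every such sequence has a subsequence along which the ratio tends
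to~$1$.

\begin{theorem}\label{thm:body}
Assume \eqref{eq:hyp} and fix $C>0$. For every $\epsilon>0$ there is $n_0$ such
that
\[
\left|\frac{n^\alpha\ell(n)\,\Pr[N_b>n]}{\alpha\,\Gamma(-n\log G(b),\alpha)}-1\right|
\le\epsilon\qquad\text{whenever } n>n_0\text{ and } n\bar G(b)\le C .
\]
\end{theorem}

\begin{proof}
Let $n\to\infty$ with $n\bar G(b)\le C$. Then $b\to\infty$ and
$u\sim n\bar G(b)$, so we may assume that $u\to c\in[0,C]$. For each $z>0$,
Lemma~\ref{lem:h}(a) with $y=1/n$ gives
\[
\frac{h(t+z/n)-h(t)}{\phi(1/n)}\to(c+z)^\alpha-c^\alpha .
\]
Once $u\le C+2$, the left side lies between $0$ and $(C+2+z)^m$, by
Lemma~\ref{lem:h}(b) and $h(1/n)\le\phi(1/n)$. Dominated convergence in
\eqref{eq:id}, followed by integration by parts, yields
\[
n^\alpha\ell(n)\,\Pr[N_b>n]\to
e^{-c}\int_0^\infty e^{-z}\bigl[(c+z)^\alpha-c^\alpha\bigr]dz
=\alpha\,\Gamma(c,\alpha).
\]
Since $\Gamma(u,\alpha)\to\Gamma(c,\alpha)>0$, the ratio tends to $1$.
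\end{proof}

When $u$ is large, \eqref{eq:id} involves increments of $h$ over intervals much
shorter than $t$. This is where condition \eqref{eq:smooth} is used.

\begin{theorem}\label{thm:tail}
Assume \eqref{eq:hyp} and \eqref{eq:smooth}, and fix $C>0$. For every
$\epsilon>0$ there are $n_0,b_0$ such that
\[
\left|\frac{n^\alpha\ell(1/\bar G(b))\,\Pr[N_b>n]}
{\alpha\,\Gamma(-n\log G(b),\alpha)}-1\right|\le\epsilon
\qquad\text{whenever } n>n_0,\ b>b_0\text{ and } n\bar G(b)>C .
\]
\end{theorem}

\begin{proof}
Let $n,b\to\infty$ with $n\bar G(b)>C$. Then $t\to0$ and $u\sim n\bar G(b)$, and
we may assume that $u\to c\in[C,\infty]$. If $c<\infty$, Lemma~\ref{lem:h}(a)
gives
\[
\frac{\ell(n)}{\ell(1/\bar G(b))}
=\frac{h(t)}{\phi(1/n)\,(n\bar G(b))^\alpha}\to1,
\]
and Theorem~\ref{thm:body} applies with $c+1$ in place of $C$. So let
$u\to\infty$.

Put $x=1/(1-e^{-y})$, so that $\log h(y)=-\alpha\log x-\log\ell(x)$. By
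\eqref{eq:smooth}, $h$ is differentiable for small $y$ and
\[
\rho(y):=\frac{yh'(y)}{h(y)}
=\frac{y}{e^y-1}\left(\alpha+\frac{x\ell'(x)}{\ell(x)}\right)\to\alpha
\qquad\text{as } y\to0 .
\]
We may thus suppose that $u\ge1$ and that $\rho$ is defined and at most $m$ on
$(0,2t]$. Note that $t+z/n=t(1+z/u)$. For $0<z\le u$, the mean value theorem,
applied to $r\mapsto\log h(e^r)$, gives
\begin{equation}\label{eq:mvt}
\frac{h(t+z/n)}{h(t)}=(1+z/u)^{\rho(\xi)}\qquad\text{for some }\xi\in(t,2t).
\end{equation}
Consequently, for each fixed $z>0$,
\begin{equation}\label{eq:lim}
u\left[\frac{h(t+z/n)}{h(t)}-1\right]\to\alpha z .
\end{equation}
Also, $h(t+z/n)/h(t)\le(1+z/u)^m$ for all $z>0$: use \eqref{eq:mvt} if $z\le u$
and Lemma~\ref{lem:h}(b) if $z>u$. So the left side of \eqref{eq:lim} lies
between $0$ and $u[(1+z/u)^m-1]$, which is at most $(1+z)^m$ by the binomial
theorem. Dominated convergence in \eqref{eq:id} now yields
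\[
\Pr[N_b>n]\sim\frac{\alpha\,e^{-u}h(t)}{u}
\sim\frac{\alpha\,e^{-u}u^{\alpha-1}}{n^\alpha\ell(1/\bar G(b))},
\]
where the second step uses $h(t)=\phi(\bar G(b))$ and $\bar G(b)\sim u/n$.
Finally, $e^{-u}u^{\alpha-1}\sim\Gamma(u,\alpha)$ by l'H\^opital's rule.
\end{proof}

\begin{remark}
Taking $C=1$ in Theorems~\ref{thm:body} and~\ref{thm:tail} gives \eqref{eq:main}
uniformly in all large $n$ and $b$, under \eqref{eq:hyp} and \eqref{eq:smooth}.
\end{remark}

\section{Examples}\label{s:examples}

Formula \eqref{eq:id} also describes the far tail for a fixed bound $b$, and this
explains why Theorem~\ref{thm:tail} has an extra assumption.

\begin{example}
Fix $b$ and suppose that $h$ is differentiable at $t$. Since $h$ is bounded, the
quotient $[h(t+y)-h(t)]/y$ is bounded over $y>0$. Dominated convergence in
\eqref{eq:id} gives
\begin{equation}\label{eq:fixed}
\frac{n\,\Pr[N_b>n]}{G(b)^n}\to\frac{h'(t)}{F(b)}\qquad\text{as } n\to\infty .
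\end{equation}
For $\ell\equiv1$ we have $h'(t)=\alpha\bar G(b)^{\alpha-1}G(b)$, and
\eqref{eq:fixed} becomes Proposition~3 of \cite{JS}.
\end{example}

\begin{example}
Let
\[
\bar G(x)=e^{-x},\qquad
\bar F(x)=\exp\left(-\alpha\int_0^x\bigl(1+\cos(s^2)\bigr)\,ds\right).
\]
Then \eqref{eq:hyp} holds with $\ell(e^x)=\exp(\alpha\int_0^x\cos(s^2)\,ds)$. The
Fresnel integral converges, so $\ell$ has a finite positive limit and is slowly
varying. Let $b^2$ be an odd multiple of $\pi$. Then $F'(b)=0$, hence $h'(t)=0$,
and \eqref{eq:fixed} gives $\Pr[N_b>n]=o(G(b)^n/n)$. On the other hand, the right
side of \eqref{eq:main} is asymptotic to a positive multiple of $G(b)^n/n$. Such
$b$ can be arbitrarily large, so Theorem~\ref{thm:tail} is false under
\eqref{eq:hyp} alone.
\end{example}

\section{Proofs}\label{s:proofs}

Only the logarithmic asymptotics remains to be proved.

\begin{proof}[Proof of Theorem~\ref{thm:log}]
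Let $n,b\to\infty$, fix $\lambda>1$, and put $s=(u+1)/n=t+1/n$, so that $s\to0$.
We use \eqref{eq:id} in the form
\[
F(b)\,\Pr[N_b>n]=\int_u^\infty e^{-z}\,\bigl[h(z/n)-h(t)\bigr]\,dz .
\]
For $z\ge\lambda(u+1)$, the bracket is at least $h(\lambda s)-h(s)$. By
Lemma~\ref{lem:h}(a), this is asymptotic to $(\lambda^\alpha-1)h(s)$, and
$h(s)\ge h(1/n)$. For all $z\ge u$, the bracket lies between $0$ and
$(2+z)^mh(1/n)$ by Lemma~\ref{lem:h}(b), while
$e^{-z}\le e^{-u/\lambda}e^{-(1-1/\lambda)z}$. Hence there are positive constants
$k_\lambda,K_\lambda$ such that, for all large $n$ and $b$,
\[
k_\lambda\,e^{-\lambda u}\,h(1/n)\le\Pr[N_b>n]\le K_\lambda\,e^{-u/\lambda}\,h(1/n).
\]
Since $h(2y)/h(y)\to2^\alpha$ as $y\to0$, telescoping gives
$\log h(2^{-j})\sim-\alpha j\log2$ as $j\to\infty$. By monotonicity,
$\log h(1/n)\sim-\alpha\log n$. Taking logarithms above, we obtain
\[
u/\lambda+(\alpha+o(1))\log n\le-\log\Pr[N_b>n]\le\lambda u+(\alpha+o(1))\log n .
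\]
Thus every limit point of $-\log\Pr[N_b>n]/(u+\alpha\log n)$ as $n,b\to\infty$
lies in $[1/\lambda,\lambda]$. Letting $\lambda\downarrow1$ completes the proof.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AFLRS}
S.~Asmussen, P.~Fiorini, L.~Lipsky, T.~Rolski and R.~Sheahan (2008).
Asymptotic behavior of total times for jobs that must start over if a failure
occurs. \emph{Math. Oper. Res.} \textbf{33}, 932--944. arXiv:0706.0403.

\bibitem{BGT}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels (1987).
\emph{Regular Variation}. Cambridge University Press.

\bibitem{FSL}
P.~M. Fiorini, R.~Sheahan and L.~Lipsky (2005).
On unreliable computing systems when heavy-tails appear as a result of the
recovery procedure. \emph{ACM SIGMETRICS Perform. Eval. Rev.} \textbf{33}(2).

\bibitem{JS}
P.~R. Jelenkovi\'c and E.~D. Skiani (2012).
Distribution of the number of retransmissions of bounded documents.
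arXiv:1210.8421. Published in \emph{Adv. Appl. Prob.} \textbf{47} (2015).
Our numbering and description of the proofs refer to the arXiv version.

\bibitem{JT07}
P.~R. Jelenkovi\'c and J.~Tan (2007).
Can retransmissions of superexponential documents cause subexponential delays?
In \emph{Proc. IEEE INFOCOM 2007}.

\bibitem{JT13}
P.~R. Jelenkovi\'c and J.~Tan (2007).
Characterizing heavy-tailed distributions induced by retransmissions.
arXiv:0709.1138. Published in \emph{Adv. Appl. Prob.} \textbf{45} (2013).
Our numbering refers to the arXiv version.

\bibitem{SLFA}
R.~Sheahan, L.~Lipsky, P.~M. Fiorini and S.~Asmussen (2006).
On the completion time distribution for tasks that must restart from the
beginning if a failure occurs. \emph{ACM SIGMETRICS Perform. Eval. Rev.}
\textbf{34}(3).

\bibitem{TS}
J.~Tan and N.~B. Shroff (2010).
Transition from heavy to light tails in retransmission durations.
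In \emph{Proc. IEEE INFOCOM 2010}.

\end{thebibliography}

\end{document}
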